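\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cond}{\mathtt{cond}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\journal{}

\begin{document}

\begin{frontmatter}

\title{Limits of the accurate quotient-difference algorithm: well-conditioned examples and lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lower bounds are proved for the rounding errors of the quotient-difference ({\tt qd}) algorithm and its compensated version ({\tt Compqd}), assuming a small rounding unit $u$ and no overflow or underflow. For every even $L$ we construct a series with $2L+1$ positive coefficients whose continued fraction coefficients have condition numbers at most $3$, and whose exact {\tt qd} table has no subtraction cancelling more than $14$ bits. Nevertheless, {\tt Compqd} commits a relative error of at least a constant times $\min\{1,32^Lu^2\}$. The bound concerns the errors actually made by rounding to nearest, and it holds with $u^K$ when the entries are stored as normalized sums of $K$ words. With a larger constant bound on the cancellation, the same examples show that the power of the condition number in the error bounds of Du, Barrio, Jiang and Cheng cannot be lowered. The recurrence for Hankel determinants solves these examples in working precision. A second construction shows that, under worst-case rounding, storing determinants does not give a stable method either.
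\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Rutishauser's quotient-difference ({\tt qd}) algorithm \cite{Rut} converts a power series into a continued fraction and approximates its poles; see \cite{Hen} for the theory and \cite{GP} for the history. When the table is built column by column, digits are often lost quickly \cite{GH}. Stokes \cite{Sto} counteracted this by working with difference tables of the columns. Stability results are known for related recurrences, including the differential {\tt qd} algorithm for singular values \cite{FP}, tridiagonal LU factorization \cite{BD} and positive Thiele fractions \cite{BBL}.

For the column-wise algorithm, Du, Barrio, Jiang and Cheng \cite{DBJC} attached a recursively defined number $\cond$ to each entry. They bounded the relative error by a multiple of $u\,\cond$, where $u$ is the rounding unit. They also designed a compensated algorithm, {\tt Compqd}, whose bound has the form $u+\mathcal O(u^2)\,\cond$. The number $\cond$ multiplies the cancellations met along all paths through the table and ignores signs, so one may hope for much better bounds. The familiar failures leave room for this hope. Either the problem itself is ill conditioned, as for moments of a measure \cite{Gau68}, or there is a near breakdown, in which one subtraction cancels most of the digits. Is the algorithm accurate when neither happens?

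In this paper we show that it is not. We construct tables in which every continued fraction coefficient has true condition number at most $3$ and every subtraction has bounded cancellation, while the rounding error grows exponentially with the number of columns. For any $\delta>0$, with a cancellation bound depending on $\delta$, the error of {\tt Compqd} is at least a constant times $\min\{1,u^2\cond^{1-\delta}\}$. Thus $\cond$ cannot be replaced by the true condition number, or even by a smaller power of itself. We know of no earlier lower bound of this kind for the {\tt qd} algorithm.

The entries of our tables first increase and then repeat their sizes in reverse order. The last entry is essentially $\pm c_1/c_0$, but the middle of the table is exponentially insensitive to $c_0$. Hence two different values of $c_0$ lead to the same stored numbers and the same answer. This argument does not choose the rounding errors, and it applies however cleverly each rhombus is evaluated. The symmetry resembles that of folded continued fractions \cite{PS}, and contraction followed by expansion also underlies Gautschi's pseudostability of three-term recurrences \cite{Gau93}. No result of those two papers is used.

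We also examine whether storing other quantities helps. The recurrence for Hankel determinants is accurate on our tables. However, under worst-case rounding, a method that relies on stored determinants can need $\Omega(L^2)$ bits for $L$ columns on polynomially conditioned real data. On complex data it can need $\Omega(L)$ bits when conditioning and any single subtraction account for only $\mathcal O(\log^2L)$ bits.

Section~\ref{sec:prel} fixes the notation and the class of implementations. Section~\ref{sec:constr} constructs the tables, and Section~\ref{sec:lower} proves the lower bounds for {\tt qd} and {\tt Compqd}. Section~\ref{sec:det} treats methods based on determinants.

\section{Preliminaries}\label{sec:prel}

We recall the algorithm (Subsection~\ref{ss:qd}), distinguish three measures of difficulty (Subsection~\ref{ss:cond}), and state what we assume about the arithmetic (Subsection~\ref{ss:impl}).

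\subsection{The quotient-difference algorithm}\label{ss:qd}

Given $c_0,\dots,c_{2L}$, put $H_0^{(n)}=1$ and $H_m^{(n)}=\det(c_{n+i+j})_{0\le i,j<m}$. Throughout, $n\ge0$, and only quantities determined by the given coefficients are considered. The data are \emph{normal} if no $H_m^{(n)}$ vanishes. The following identities are classical \cite{Hen}. First,
\begin{equation}\label{syl}
H_{m+1}^{(n)}H_{m-1}^{(n+2)}=H_m^{(n)}H_m^{(n+2)}-\big(H_m^{(n+1)}\big)^2 .
\end{equation}
In terms of
\[
w_m^{(n)}=\frac{(H_m^{(n+1)})^2}{H_m^{(n)}H_m^{(n+2)}},\qquad
g_m^{(n)}=\frac{H_{m+1}^{(n)}}{H_m^{(n+2)}},\qquad
h_m^{(n)}=\frac{H_{m+1}^{(n)}}{H_m^{(n)}},
\]
this reads
\begin{equation}\label{gh}
g_m^{(n)}=g_{m-1}^{(n)}\big(1-w_m^{(n)}\big),\qquad
h_m^{(n)}=h_{m-1}^{(n+2)}\big(1-w_m^{(n)}\big),
\end{equation}
with $g_0^{(n)}=h_0^{(n)}=c_n$. The entries of the {\tt qd} table are
\begin{equation}\label{qe}
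q_m^{(n)}=h_{m-1}^{(n+1)}/h_{m-1}^{(n)},\qquad e_m^{(n)}=h_m^{(n)}/h_{m-1}^{(n+1)} .
\end{equation}
Those with $n=0$ are, up to sign, the continued fraction coefficients of $\sum c_kz^k$. The last one is $e_L^{(0)}$.

We give $q_m^{(n)}$ the \emph{index} $n+2m-2$ and $e_m^{(n)}$ the index $n+2m-1$. Write $x_k^{(n)}$ for the entry of index $k$ on the diagonal $n$. The algorithm starts from $x_{n-1}^{(n)}=0$ and $x_n^{(n)}=c_{n+1}/c_n$. For $k>n$ it applies the rhombus rules
\begin{equation}\label{rh}
x_k^{(n)}=\begin{cases}X-Y+Z,&k-n\text{ odd},\\ XZ/Y,&k-n\text{ even},\end{cases}
\qquad (X,Y,Z)=\big(x_k^{(n+1)},x_{k-1}^{(n)},x_{k-1}^{(n+1)}\big).
\end{equation}

\subsection{Condition numbers and cancellation}\label{ss:cond}

The true (componentwise) condition number of a function $x$ of the data is
\[
\kappa(x)=\sum_k\Big|\frac{c_k}{x}\,\frac{\partial x}{\partial c_k}\Big| .
\]
The \emph{cancellation factor} of a sum in (\ref{rh}) is $(|X|+|Y|+|Z|)/|X-Y+Z|$. Its maximum over the exact table is denoted by $\Lambda$.

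The numbers of \cite[Definition 2]{DBJC} are given by $\cond(q_1^{(n)})=1$ and
\begin{equation}\label{cond}
\begin{split}
\cond(X-Y+Z)&=\frac{|X|\cond(X)+|Y|\cond(Y)+|Z|\cond(Z)}{|X-Y+Z|},\\
\cond(XZ/Y)&=\cond(X)+\cond(Y)+\cond(Z),
\end{split}
\end{equation}
where a term with $Z=0$ is omitted. By induction, $1\le\cond\le(3\Lambda)^L$ for every entry. Corollaries 1 and 2 of \cite{DBJC} bound the relative error in $e_m^{(n)}$ by
\begin{equation}\label{upper}
\mathcal O(mu)\,\cond\quad\text{for {\tt qd}},\qquad
u+\mathcal O(m^2u^2)\,\cond\quad\text{for {\tt Compqd}},
\end{equation}
apart from a posteriori factors that are near $1$ while the computed entries are sufficiently accurate.

\subsection{Floating-point implementations}\label{ss:impl}

We use binary arithmetic with $p$ bits, rounding to nearest and $u=2^{-p}$. As in \cite{DBJC}, overflow and underflow are excluded. Computed quantities carry a hat. For $x,y>0$ let $\dist(x,y)=|\log(x/y)|$.

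\begin{definition}\label{def:impl}
Let $0<\eps\le2^{-20}$ and $0<\sigma\le1$. An \emph{$(\eps,\sigma)$-implementation} computes $\widehat q_1^{(n)}$ as a function of $(c_n,c_{n+1})$, and each later entry as a function of the three stored entries in (\ref{rh}). There must be a set $S\subset(0,\infty)$ of numbers, each with a unique stored representation, such that:
\begin{itemize}
\item[(A1)] The result lies in $S$ and within distance $\eps$ of the exact result of the operation in three cases: for $c_{n+1}/c_n$ with positive data; for $XZ/Y$ with $X,Y,Z\in S$; and for $X-Y+Z$ with $X,Y\in S$, $X\ge2Y$, $Z\in S\cup\{0\}$.
\item[(A2)] For some $\xi>0$, the elements of $S$ within distance $2\eps\log_2(1/\eps)$ of $\xi$ are at mutual distances at least $\sigma\eps$.
\end{itemize}
\end{definition}

Nothing is assumed about the results for other arguments. The value returned for an entry may be any function of what is stored for it, such as the leading word. A failure to return a number counts as an infinite error.

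A \emph{$K$-word number} is a sum $x=y_1+\dots+y_K$ in which each $y_i$ is the rounding to nearest of $x-y_1-\dots-y_{i-1}$.

\begin{lemma}\label{lem:formats}
Fix $K\ge1$ and $C\ge1$, and let $u$ be sufficiently small. The positive $K$-word numbers satisfy (A2) with $\eps=Cu^K$ and $\sigma=2^{1-K}/C$. For an absolute constant $C$, {\tt qd} and {\tt Compqd} are implementations with these parameters, for $K=1$ and $K=2$ respectively.
\end{lemma}

\begin{proof}
Take $\xi=4/3$. Its distance from the nearest rounding boundary is one sixth of the floating-point spacing. Rounding it leaves the remainder $\pm(u/2)\xi$, which is again $\xi$ times a signed power of two. The window in (A2) has radius $o(u^{K-1})$. Hence a $K$-word number in the window has the same first $K-1$ words as $\xi$, and its last word has modulus at least $(u/2)^{K-1}$. That word is a multiple of $2u(u/2)^{K-1}$, which gives (A2).

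For {\tt qd}, (A1) holds with $\eps=4u$. For {\tt Compqd}, regard a stored pair as the number it represents, and put $\gamma_j=ju/(1-ju)$. By \cite[Lemma 5]{DBJC}, the local errors of the two rules are at most $\gamma_3\gamma_4(|X|+|Y|+|Z|)$ and $\gamma_7\gamma_8|XZ/Y|$. In the cases of (A1) these are relative errors $\mathcal O(u^2)$, as is the error of the double-double division in the first column \cite[Section 4]{DBJC}. Moreover, the correction is $\mathcal O(u)$ times the leading word. So the closing {\tt FastTwoSum} is exact and returns a $2$-word number.
\end{proof}

\section{Construction of the tables}\label{sec:constr}

We first find the table of a polynomial whose coefficient ratios increase quickly (Subsection~\ref{ss:fold}). We then append small coefficients to make the data normal, and estimate $\kappa$, $\Lambda$ and $\cond$ (Subsection~\ref{ss:family}).

\subsection{A folded table}\label{ss:fold}

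For $n+m\le L+1$ put
\begin{equation}\label{adef}
a=a(m,n)=\min\{m,\,L+1-n-m\}.
\end{equation}

\begin{lemma}\label{lem:fold}
Let $c_0,\dots,c_L$ be nonzero complex numbers and $c_k=0$ for $k>L$. Suppose that $r_k=c_{k+1}/c_k$ satisfies $|r_k/r_{k+1}|\le\rho\le1/30$ for $0\le k\le L-2$. Put $r_k^*=r_{\min\{k,\,2L-1-k\}}$. Then
\begin{align}
|w_m^{(n)}|&\le(2\rho)^{\min\{m,\,L-n-m\}}&&(m\ge1,\ n+m\le L-1),\label{wb}\\
H_m^{(n)}&=\pm c_L^{\,m-a}\exp(\varphi)\prod_{i<a}c_{n+2i},\quad|\varphi|\le5a\rho&&(n+m\le L+1).\label{Hb}
\end{align}
Every $q_m^{(n)}$ or $e_m^{(n)}$ with $m\ge1$, $n+m\le L$ and index $k$ equals
\begin{equation}\label{xb}
\pm r_k^*\exp(\varphi),\qquad|\varphi|\le15\rho .
\end{equation}
The signs do not depend on the data, and the sign in (\ref{xb}) is $+$ for $k<L$. Each $\varphi$ is holomorphic in the data and real for real data.
\end{lemma}

\begin{proof}
\textbf{Step 1}: If $a=0$, then $m=0$ or the matrix is anti-triangular, so $H_m^{(n)}=\pm c_L^m$. Passing from $(m,n)$ to $(m-1,n+2)$ lowers $a$ by one. Therefore
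\begin{equation}\label{prod}
H_m^{(n)}=H_{m-a}^{(n+2a)}\prod_{i<a}g_{m-1-i}^{(n+2i)}=\pm c_L^{\,m-a}\prod_{i<a}g_{m-1-i}^{(n+2i)},
\end{equation}
provided that the determinants of smaller order in this range are nonzero.

\textbf{Step 2}: We prove by induction on $m$ both (\ref{wb}) and
\begin{equation}\label{gb}
g_m^{(n)}=c_n\exp(\theta),\qquad|\theta|\le5\rho\qquad(n+m\le L-1).
\end{equation}
The case $m=0$ is clear. If the claims hold below $m$, then (\ref{prod}) gives (\ref{Hb}) up to order $m$.

Let $b=\min\{m,L-n-m\}$. The values of $a$ for $H_m^{(n)},H_m^{(n+1)},H_m^{(n+2)}$ are
\[
(b,b,b),\qquad(b,b,b-1),\qquad(b+1,b,b-1),
\]
according as $n+2m$ is less than, equal to or greater than $L$. In the middle case $c_L=c_{n+2b}$. In all three cases, substituting (\ref{Hb}) gives
\[
|w_m^{(n)}|\le\exp(20b\rho)\prod_{i<b}\Big|\frac{c_{n+2i+1}^2}{c_{n+2i}\,c_{n+2i+2}}\Big|\le(2\rho)^b .
\]
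For fixed $n$, each value of $\min\{j,L-n-j\}$ occurs for at most two $j$. Hence
\[
\sum_{j=1}^m\big|\log(1-w_j^{(n)})\big|\le2\sum_{b\ge1}\frac{(2\rho)^b}{1-2\rho}\le5\rho ,
\]
and (\ref{gh}) yields (\ref{gb}).

\textbf{Step 3}: Let $n+m\le L$ and $k=n+2m$. Iterate the second relation of (\ref{gh}), starting from $h_m^{(n)}$. Each step lowers $b$ by one, so the logarithms of the factors have total modulus at most $5\rho/2$. If $k\le L$, we end at $h_0^{(k)}=c_k$. If $k>L$, we end at
\[
h_{k-L}^{(2L-k)}=\pm c_L^2\big/g_{k-L-1}^{(2L-k)},
\]
by (\ref{prod}). Thus $h_m^{(n)}$ equals $c_k$ or $\pm c_L^2/c_{2L-k}$, respectively, times $\exp(\theta)$ with $|\theta|\le15\rho/2$. Now (\ref{qe}) gives (\ref{xb}). Each $\varphi$ is a signed sum of principal logarithms of numbers $1-w$, which proves the remaining assertions.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $c_0,\dots,c_L$ range over a compact set of nonzero complex numbers. Put $c_{k+1}/c_k=r_k=\zeta^{k-L+1}$ for $k\ge L$. If $l=n+m-1\ge L$, then, as $\zeta\to0$,
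\[
H_m^{(n)}=\pm c_l^m\big(1+\mathcal O(\zeta)\big),\qquad\kappa\big(H_m^{(n)}\big)=m+\mathcal O(\zeta),
\]
\[
e_m^{(n)}=\pm r_l\big(1+\mathcal O(\zeta)\big),\qquad q_m^{(n)}=\mathcal O\big(r_l\zeta^{m-1}\big).
\]
Also, $1/w_m^{(n)}=\mathcal O(\zeta)$ for $n+m\ge L$.
\end{lemma}

\begin{proof}
Each term of the determinant is $\pm\prod_ic_{l+d_i}$ with $\sum_id_i=0$. Only the anti-diagonal term has all $d_i=0$. The order of $c_k$ in $\zeta$ is a convex function of $k$, with second difference $1$ at each $k\ge L$. So every other term has higher order than $c_l^m$. This proves the first formula, and differentiating term by term proves the second. The others follow from the definitions; the determinants with $n+m-1=L-1$ that occur in their numerators are $\mathcal O(1)$.
\end{proof}

\subsection{The test series and their condition numbers}\label{ss:family}

Let $L=2s\ge2$, $R\ge2^{11}$, $0<t\le1$ and $\lambda,\zeta>0$. Define $c_0,\dots,c_{2L}$ by $c_1=1$ and $c_{k+1}/c_k=\lambda r_k$, where
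\begin{equation}\label{family}
r_0=t,\quad r_1=R,\quad
\frac{r_k}{r_{k-1}}=\begin{cases}2^{11},&k\text{ even},\\R,&k\text{ odd}\end{cases}\quad(2\le k<L),
\end{equation}
and $r_k=\zeta^{k-L+1}$ for $k\ge L$. Only $c_0$ depends on $t$. The parameter $\lambda$ multiplies all entries of the table and leaves $w$, $\kappa$, $\Lambda$ and $\cond$ unchanged.

\begin{theorem}\label{th:family}
Fix $L$, $R$ and $t_0\in(0,1)$. For all sufficiently small $\zeta$, all $t\in[t_0,1]$ and all $\lambda>0$, the data (\ref{family}) are normal and have the following properties.
\begin{itemize}
\item[(a)] Every Hankel determinant of order $m$ has $\kappa\le2m$, and every $q_m^{(n)}$ and $e_m^{(n)}$ has $\kappa\le8m$. All entries with $n=0$ have $\kappa\le3$.
\item[(b)] $\partial\log|e_L^{(0)}|/\partial\log t\ge1/2$.
\item[(c)] $\Lambda\le3R/t$.
\item[(d)] $(R/2)^s\le\cond(e_L^{(0)})\le(2^{19}R)^s/(2t)$.
\end{itemize}
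\end{theorem}

\begin{proof}
Take $\lambda=1$. Call an entry \emph{inner} if $n+m\le L$, and \emph{outer} otherwise. All entries with $n=0$ are inner. By Lemma~\ref{lem:fold}, the inner entries and the determinants with $n+m\le L+1$ are regular and nonzero at $\zeta=0$. Their values and the derivatives $c_k\partial/\partial c_k$ therefore converge uniformly in $t$, the latter to zero if $k>L$. With Lemma~\ref{lem:tail}, this proves normality.

\textbf{Step 1}: At $\zeta=0$, replace $c_k$ by $c_k\exp(zv_k)$, where $|v_k|\le1$ and $z$ is complex with $|z|\le1$. Lemma~\ref{lem:fold} applies with $\rho=2^{-11}\exp(4)<1/30$. Cauchy's estimate gives $|\varphi'(0)|\le15\rho<0.4$ in (\ref{xb}), and $|\varphi'(0)|\le0.14m$ in (\ref{Hb}). Maximizing over $v$ gives $\kappa\le2.4$ for the inner entries and $\kappa\le1.14m$ for these determinants. Lemma~\ref{lem:tail} covers the remaining determinants. Each entry is a quotient of determinants whose orders add up to at most $4m$, so (a) follows. Since $r^*_{2L-1}=t$, the choice $v=(-1,0,\dots,0)$ gives (b).

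\textbf{Step 2}: For the unperturbed data we can take $\rho=2^{-11}$, so that $\exp(30\rho)<1.02$. Put $\omega_k=\max\{1,r_{k-1}^*/r_k^*\}$, which is at most $R/t$. For an inner sum $x=X-Y+Z$ of index $k$, (\ref{xb}) gives
\begin{equation}\label{weights}
|X/x|\le1.02,\qquad|Y/x|,\ |Z/x|\le1.02\,\omega_k .
\end{equation}
Only $X$ can be outer, and then it is $\mathcal O(\zeta)$. By Lemma~\ref{lem:tail}, the cancellation factor of an outer sum tends to $1$. So (\ref{weights}) holds for every sum, and (c) follows.

\textbf{Step 3}: From (\ref{cond}) and (\ref{weights}), induction on $k-n$ gives
\[
\cond\big(x_k^{(n)}\big)\le4^{k-n}\omega_1\cdots\omega_k .
\]
Since $\omega_1\cdots\omega_{2L-1}=r_{L-1}/r_0=2^{11(s-1)}R^s/t$, we obtain the upper bound in (d). For $s<m\le L$, (\ref{xb}) gives $|q_m^{(0)}/e_m^{(0)}|\ge R/2$. Hence
\[
\cond(e_m^{(0)})\ge(R/2)\,\cond(q_m^{(0)})\ge(R/2)\,\cond(e_{m-1}^{(0)}),
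\]
which gives the lower bound.
\end{proof}

\section{Lower bounds for the {\tt qd} and {\tt Compqd} algorithms}\label{sec:lower}

Fix an $(\eps,\sigma)$-implementation and apply it to (\ref{family}). Subsection~\ref{ss:first} shows that the increasing part of the table is computed very accurately and yet loses the value of $t$. Subsection~\ref{ss:bounds} derives the error bounds. In this section $\rho=2^{-11}$.

\subsection{Error analysis for the increasing part of the table}\label{ss:first}

The entries of index less than $L$ are positive and do not depend on $\zeta$. We need their errors precisely enough to place a computed entry in the window of (A2).

\begin{lemma}\label{lem:rise}
Let $1\le j\le s$ and $E=7j\eps\le1/100$. For all $t\in(0,1]$ and $\lambda>0$, every entry $x_k^{(n)}$ with $n\le k\le2j-1$ is computed as an element of $S$ within distance $E$ of its exact value.
\end{lemma}

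\begin{proof}
Write $\eta_k^{(n)}=\log(\widehat x_k^{(n)}/x_k^{(n)})$ and $D_k^{(n)}=\eta_k^{(n)}-\eta_k^{(n+1)}$. We prove the lemma by induction on $k-n$, together with
\begin{equation}\label{Db}
|D_k^{(n)}|\le8E(6\rho)^m+\begin{cases}2\eps,&x_k^{(n)}\text{ is the entry }e_m^{(n)},\\3\eps,&x_k^{(n)}\text{ is the entry }q_{m+1}^{(n)},\end{cases}\qquad m\ge1 .
\end{equation}
For $k=n$, (A1) gives $|\eta_k^{(k)}|\le\eps$. For the product rule it gives $|D_k^{(n)}+D_{k-1}^{(n)}|\le\eps$, which proves the second case of (\ref{Db}).

Consider a sum $e_m^{(n)}=X-Y+Z$. By (\ref{xb}), both $Y/X$ and $Z/X$ are at most $1.02\rho$. Thus (A1) applies to the stored arguments. By (\ref{gh}) and (\ref{qe}), $(Y-Z)/X$ equals $w=w_m^{(n)}$. Since $n+2m\le L$, (\ref{wb}) gives $|w|\le(2\rho)^m$. Moreover,
\[
\frac{\widehat Y-\widehat Z}{\widehat X}
=\exp\big(\eta_{k-1}^{(n)}-\eta_k^{(n+1)}\big)\Big[w+\frac ZX\big(1-\exp(-D_{k-1}^{(n)})\big)\Big].
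\]
The $\eta$'s of the three arguments have modulus at most $E\le1/100$, so
\[
|D_k^{(n)}|\le\eps+4E(2\rho)^m+3\rho\,|D_{k-1}^{(n)}| .
\]
In both displays the term containing $D_{k-1}^{(n)}$ is absent for $m=1$. The first case of (\ref{Db}) follows.

Finally, $\eta_k^{(n)}=\eta_k^{(k)}+\sum_{i=n}^{k-1}D_k^{(i)}$, and each $m$ of (\ref{Db}) occurs at most twice in this sum. Therefore
\[
|\eta_k^{(n)}|\le(3k+1)\eps+\frac{96\rho}{1-6\rho}\,E\le6j\eps+\frac E{20}\le E .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:collapse}
Let $0<\tau\le\min\{1/\eps,\ \eps(R/2)^s\}$. There is $\lambda>0$ such that, for each $\zeta>0$, the result $\widehat e_L^{(0)}$ takes at most $9/\sigma$ values as $t$ ranges over $[\exp(-\tau),1]$.
\end{lemma}

\begin{proof}
\textbf{Step 1}: Let $j$ be the least positive integer with $\tau(2/R)^j\le\eps$. Then $j\le s$ and $j\le1+\frac15\log_2(1/\eps)$. Since $\eps\le2^{-20}$, the number $E=7j\eps$ satisfies
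\begin{equation}\label{window}
E+4\eps\le2\eps\log_2(1/\eps)<1/100 .
\end{equation}
So Lemma~\ref{lem:rise} applies. Choose $\lambda$ so that the exact $e_j^{(0)}$ equals $\xi$ when $t=1$.

\textbf{Step 2}: The stored entries with $n\ge1$ do not depend on $t$. For an entry $x$ of the top diagonal, let $\Delta(x)$ be the distance between its stored values for the parameters $t$ and $1$. By (A1), for $m<j$,
\[
\Delta(q_1^{(0)})\le\tau+2\eps,\qquad\Delta(q_{m+1}^{(0)})\le\Delta(e_m^{(0)})+2\eps .
\]
In the sum for $e_m^{(0)}$, $m\le j$, only $\widehat Y$ depends on $t$. This entry has odd index, so (\ref{family}), (\ref{xb}) and Lemma~\ref{lem:rise} give $\widehat Y/\widehat X\le1.1/R$. Between the two values of $\widehat Y$, the derivative of $\log(\widehat X-Y+\widehat Z)$ with respect to $\log Y$ therefore has modulus at most $2/R$. Hence
\[
\Delta(e_m^{(0)})\le(2/R)\,\Delta(q_m^{(0)})+2\eps .
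\]
By induction, $\Delta(e_m^{(0)})\le(2/R)^m\tau+3\eps$. In particular $\Delta(e_j^{(0)})\le4\eps$.

\textbf{Step 3}: All values of $\widehat e_j^{(0)}$ lie in $S$, within distance $4\eps$ of one point and within distance $E+4\eps$ of $\xi$. By (\ref{window}) and (A2), there are at most $8/\sigma+1\le9/\sigma$ of them. The rest of the computed top diagonal is a function of $\widehat e_j^{(0)}$ and of the stored diagonal $n=1$. So it has no more possibilities than $\widehat e_j^{(0)}$.
\end{proof}

\subsection{Rounding error lower bounds}\label{ss:bounds}

\begin{theorem}\label{th:main}
Let $L\ge2$ be even and $R\ge2^{11}$. For every $(\eps,\sigma)$-implementation there are positive normal data $c_0,\dots,c_{2L}$ such that
\[
\kappa(q_m^{(0)}),\ \kappa(e_m^{(0)})\le3,\qquad\kappa(H_m^{(n)})\le2m\qquad\text{for all }m,n,
\]
\[
\Lambda\le6R,\qquad(R/2)^{L/2}\le\cond(e_L^{(0)})\le(2^{19}R)^{L/2},
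\]
and
\begin{equation}\label{main}
\frac{|\widehat e_L^{(0)}-e_L^{(0)}|}{|e_L^{(0)}|}\ge\frac{\sigma}{80}\,\min\big\{1,\ \eps(R/2)^{L/2}\big\}.
\end{equation}
The data have the form (\ref{family}), with any sufficiently small $\zeta$.
\end{theorem}

\begin{proof}
Put $\tau=\frac12\min\{1,\eps(R/2)^s\}$ and $B=\lfloor9/\sigma\rfloor$. Take $\lambda$ from Lemma~\ref{lem:collapse}, and $\zeta$ from Theorem~\ref{th:family} with $t_0=1/2$. The $B+1$ parameters $t_i=\exp(-i\tau/B)$, $0\le i\le B$, lie in $[1/2,1]$. They all give data with the stated properties, and two of them give the same computed result.

Let $x,x'$ be the two exact results. By Theorem~\ref{th:family}(b), $\dist(|x|,|x'|)\ge\tau/(2B)$. A single number approximates one of $x,x'$ with relative error at least
\[
\frac{|x-x'|}{|x|+|x'|}\ge\tanh\frac{\tau}{4B}\ge\tanh\frac{\sigma\tau}{36}\ge\frac{\sigma\tau}{40}.\qedhere
\]
\end{proof}

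The constant $\sigma/80$ can be traded for a larger bound on $\Lambda$. If $36/\sigma\le\min\{1/\eps,\eps(R/2)^{L/2}\}$, repeat the proof with $\tau=4B$ and $t_0=\exp(-\tau)$. The relative error is then at least $\tanh1>3/4$. The bounds on $\kappa$ are unchanged, and $\Lambda\le3R\exp(36/\sigma)$ is still independent of $L$ and $\eps$.

\begin{corollary}\label{cor:main}
Let $K=1$ for {\tt qd} and $K=2$ for {\tt Compqd}. There is an absolute constant $\beta>0$ with the following property for all sufficiently small $u$ and all even $L$. Among positive normal data whose continued fraction coefficients all have $\kappa\le3$, the relative error in $e_L^{(0)}$ is
\begin{itemize}
\item[(i)] at least $\beta\min\{1,32^Lu^K\}$ for some data with $\Lambda<2^{14}$;
\item[(ii)] at least $\beta\min\{1,u^K\cond(e_L^{(0)})^{1-\delta}\}$ for some data with $\Lambda\le6\cdot2^{20/\delta}$ and $\cond(e_L^{(0)})\ge32^L$, for any given $\delta\in(0,1)$.
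\end{itemize}
The same holds for any implementation on $K$-word numbers that satisfies (A1) with $\eps=Cu^K$. In that case $\beta$ and the bound on $u$ depend on $K$ and $C$.
\end{corollary}

\begin{proof}
Combine Lemma~\ref{lem:formats} and Theorem~\ref{th:main}. For (i), take $R=2^{11}$. For (ii), take $R=2^{20/\delta}$, for which $R/2\ge(2^{19}R)^{1-\delta}$.
\end{proof}

By (i), more than $5L$ bits per entry are needed to keep the relative error below $\beta$. Each additional word can postpone this failure by only about $p/5$ columns. An exponential in $L$ is the right order of growth, since $\cond\le(3\Lambda)^L$ in (\ref{upper}).

\begin{corollary}\label{cor:exp}
Let $0\le\alpha<1$, let $P$ be a polynomial and let $F$ be a nondecreasing function. Write $\kappa_{\max}$ for the largest true condition number in the table. The relative error of {\tt Compqd} in $e_L^{(0)}$ is not bounded by
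\[
u+F(\Lambda)\,P(L,\kappa_{\max})\,u^2\,\cond(e_L^{(0)})^{\alpha}.
\]
In fact, there are positive normal data, depending on $u$, on which this expression tends to zero with $u$ while the error stays above a positive constant. The same holds for {\tt qd} with $u$ in place of $u^2$.
\end{corollary}

\begin{proof}
Fix $0<\delta<1-\alpha$ and $R=2^{20/\delta}$. Let $L$ be the least even number with $\eps(R/2)^{L/2}\ge1$, where $\eps=Cu^K$. The data of Theorem~\ref{th:main} give an error at least $\sigma/80$. They have $\Lambda\le6R$, $\kappa_{\max}\le8L=\mathcal O(\log(1/u))$ and $\cond(e_L^{(0)})=\mathcal O(u^{-K/(1-\delta)})$. Since $\alpha<1-\delta$, the expression tends to zero.
\end{proof}

\section{Algorithms based on Hankel determinants}\label{sec:det}

Theorem~\ref{th:main} concerns algorithms that store $q$ and $e$. The older method of Aitken (see \cite{GP}) stores determinants and computes them from (\ref{syl}), also in $\mathcal O(L^2)$ operations. It solves the examples above (Subsection~\ref{ss:aitken}), but it is subject to a lower bound of its own (Subsection~\ref{ss:general}).

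\subsection{Accuracy on the test series}\label{ss:aitken}

\begin{theorem}\label{th:aitken}
Take the data (\ref{family}) with $t\in[1/2,1]$ and $\zeta$ sufficiently small in terms of $L$ and $R$. Suppose $L^2u\le1/2000$. Round the data, run (\ref{syl}) in working precision, and form each entry as a quotient of four determinants. Then every entry has relative error at most $100L^2u$.
\end{theorem}

\begin{proof}
Put $\phi_m^{(n)}=\log(\widehat H_m^{(n)}/H_m^{(n)})$, so that $\phi_0^{(n)}=0$ and $|\phi_1^{(n)}|\le2u$. The logarithmic errors of $g$ and $w$ are
\[
G_m^{(n)}=\phi_{m+1}^{(n)}-\phi_m^{(n+2)},\qquad
\psi_m^{(n)}=2\phi_m^{(n+1)}-\phi_m^{(n)}-\phi_m^{(n+2)} .
\]
We show by induction on the order that $|\phi_m^{(n)}|\le20L^2u\le1/100$ everywhere, and that $|G_m^{(n)}|\le10Lu$ for $n+m\le L-1$.

If $n+m\ge L$, Lemma~\ref{lem:tail} lets us assume $|w_m^{(n)}|\ge160L^2$. Each term on the right of (\ref{syl}) is affected by three roundings. Hence
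\begin{equation}\label{second}
\big|\phi_{m+1}^{(n)}-2\phi_m^{(n+1)}+\phi_{m-1}^{(n+2)}\big|\le4u+2\big|\psi_m^{(n)}/w_m^{(n)}\big|\le5u .
\end{equation}
Summing twice gives $|\phi|\le10L^2u$ on every line $n+m=\text{const}\ge L+1$.

If $n+m\le L-1$, put $b=\min\{m,L-n-m\}$. By (\ref{wb}) and continuity, we may assume $|w_m^{(n)}|\le2^{-9b}$. Now (\ref{syl}) gives
\[
\big|G_m^{(n)}-G_{m-1}^{(n)}\big|\le4u+2\big|w_m^{(n)}\psi_m^{(n)}\big| .
\]
Expand $\psi_m^{(n)}$ by the first equality of (\ref{prod}). This produces at most $4b$ earlier terms $\pm G$ and one boundary term. In the three cases of Step 2 of Lemma~\ref{lem:fold}, the boundary term is zero, $-\phi_1^{(L)}$, or minus a second difference of the form (\ref{second}). Thus $|\psi_m^{(n)}|\le45bLu$, and
\[
|G_m^{(n)}|\le2u+4Lu+180Lu\sum_{b\ge1}b\,2^{-9b}\le10Lu .
\]
Using (\ref{prod}) again gives $|\phi_{m+1}^{(n)}|\le20L^2u$ and completes the induction. An entry involves four determinants and three more roundings, so the bound follows.
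\end{proof}

\subsection{A lower bound for stored determinants}\label{ss:general}

The cancellation in (\ref{syl}) is measured by
\[
\Lambda_H=\max_{m,n}\frac{1+|w_m^{(n)}|}{|1-w_m^{(n)}|}.
\]
We now fold a different table, for which even the determinants lose the value of $c_0$. For complex $\nu$ with $0<|\nu|<1$, put
\[
(\nu)_j=\prod_{i=1}^j(1-\nu^i),\qquad M=\sup_{j\ge0}\max\big\{|(\nu)_j|,\,|(\nu)_j|^{-1}\big\}.
\]

\begin{lemma}\label{lem:theta}
For $c_k=\nu^{k(k-1)/2}$,
\[
h_j^{(n)}=c_{n+2j}\prod_{i=1}^j(1-\nu^{-i}),\qquad w_j^{(n)}=\nu^{-j},\qquad\kappa\big(h_j^{(n)}\big)\le(j+1)^2M^7 .
\]
\end{lemma}

\begin{proof}
The two identities are classical and come from the Stieltjes--Wigert polynomials \cite{Sze}. Define $\mathcal L(z^k)=c_{n+k}$ and
\[
\pi_j(z)=\sum_{i=0}^j(-1)^i\frac{(\nu)_j}{(\nu)_i(\nu)_{j-i}}\,\nu^{i(n+j-1)}z^{j-i}.
\]
The $q$-binomial theorem gives $\mathcal L(z^r\pi_j)=c_{n+r+j}\prod_{i=0}^{j-1}(1-\nu^{i-r})$. This vanishes for $0\le r<j$ and is nonzero for $r=j$. So the $\pi_j$ are the monic orthogonal polynomials of $\mathcal L$, and $h_j^{(n)}=\mathcal L(\pi_j^2)$ has the stated value. Then (\ref{gh}) gives $w_j^{(n)}$.

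By orthogonality, $\partial h_j^{(n)}/\partial c_{n+k}$ is the coefficient of $z^k$ in $\pi_j^2$. Each of the $(j+1)^2$ pairs $(i,i')$ of terms, with $d=i+i'$, contributes to $\kappa(h_j^{(n)})$ at most
\[
M^6|\nu|^{d(n+j-1)}\,\frac{|c_{n+2j-d}|}{|h_j^{(n)}|}
=M^6\,\frac{|\nu|^{(j-d)(j-d+1)/2}}{|(\nu)_j|}\le M^7 .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:general}
There is an absolute constant $C$ with the following property. For $0<|\nu|<1$ and every positive multiple $L$ of $4$, there are normal data $c$ and $c'$ of length $2L+1$, differing only in $c_0$, such that:
\begin{itemize}
\item[(a)] for both, every Hankel determinant has $\kappa\le(LM)^C$, and $\Lambda_H\le(LM)^C|\nu|^{-L/2}$;
\item[(b)] $|H_m^{(n)}(c')/H_m^{(n)}(c)-1|\le3M|\nu|^{L^2/32}$ for all $n$ and $L/4<m\le3L/4$;
\item[(c)] $|e_L^{(0)}(c)|\ge1.9\,|e_L^{(0)}(c')|$.
\end{itemize}
The data are positive if $\nu>0$.
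\end{theorem}

\begin{proof}
\textbf{Step 1}: For $k<L$ let $c_k=\nu^{k(k-1)/2}$. Let $c'$ differ from $c$ by $c_0'=(1+y)c_0$, where $y\in[1,2]$. For $2j<L$, expansion in $c_0$ gives
\begin{equation}\label{c0}
H_{j+1}^{(0)}(c')=H_{j+1}^{(0)}(c)+yc_0H_j^{(2)}(c)=H_{j+1}^{(0)}(c)\,(1+y\vartheta_j),
\end{equation}
where $\vartheta_j=c_0/g_j^{(0)}(c)$. By (\ref{gh}) and Lemma~\ref{lem:theta}, $|\vartheta_j|\le M|\nu|^{j(j+1)/2}$.

The set of $y\in[1,2]$ with $|1+y\vartheta_j|<1/(16L)$ is empty if $|\vartheta_j|\le1/4$. Otherwise it has length at most $1/(2L)$. We can therefore fix $y$ so that
\[
1/(16L)\le|1+y\vartheta_j|\le3M\qquad(2j<L).
\]
Use Lemma~\ref{lem:theta}, and differentiate the first equality of (\ref{c0}), which is an identity in $c$. It follows that, for both sequences, the determinants involving only indices below $L$ are nonzero and have $\kappa\le(LM)^{\mathcal O(1)}$. Also $M^{-2}\le|1-\nu^b|\le2$. Hence, for both sequences and $n+2b<L$,
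\begin{equation}\label{wbase}
(LM)^{-\mathcal O(1)}\le\big|1-w_b^{(n)}\big|\le(LM)^{\mathcal O(1)}|\nu|^{-L/2}.
\end{equation}

\textbf{Step 2}: Append $c_L=T$ to both sequences, followed for now by zeros. Let $n+m\le L+1$ and take $a$ from (\ref{adef}). In the matrix of $H_m^{(n)}$, the number $T$ occurs exactly once in each of the last $m-a$ rows and columns, and nowhere else. Thus
\begin{equation}\label{mirror}
H_m^{(n)}=\pm T^{m-a}\big(H_a^{(n)}+\mathcal O(1/T)\big).
\end{equation}
The remainder is a polynomial in $1/T$ and the other coefficients, and $H_a^{(n)}$ involves only indices below $L$. As $T\to\infty$, we get $\kappa(H_m^{(n)})\to m-a+\kappa(H_a^{(n)})$.

Let $n+m\le L-1$. If $n+2m<L$, then (\ref{wbase}) applies to $w_m^{(n)}$. If $n+2m=L$, then $w_m^{(n)}\to0$. If $n+2m>L$, then (\ref{syl}) and (\ref{mirror}) give, with $b=L-n-m$,
\[
\big|1-w_m^{(n)}\big|\longrightarrow\bigg|\frac{H_b^{(n)}H_b^{(n+2)}}{H_{b+1}^{(n)}H_{b-1}^{(n+2)}}\bigg|=\frac1{|1-w_b^{(n)}|}.
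\]
Since $(1+|w|)/|1-w|\le1+2/|1-w|$, the bounds of (a) hold in this part of the table for large $T$.

For $n=0$ and $L/4<m\le3L/4$ we have $a-1\ge L/4$. So (\ref{c0}) and (\ref{mirror}) give (b) in the limit, with $2M$ in place of $3M$. For $n\ge1$ the determinants of $c$ and $c'$ coincide. Finally, (\ref{mirror}) gives $|e_L^{(0)}|\to|c_1/c_0|$, so the ratio in (c) tends to $1+y\ge2$.

\textbf{Step 3}: Fix a large $T$, and replace the zeros by the coefficients of Lemma~\ref{lem:tail} with small $\zeta>0$. The estimates of Step 2 persist by continuity. The remaining determinants are nonzero and have $\kappa=m+\mathcal O(\zeta)$. The remaining cancellation factors tend to $1$.
\end{proof}

\begin{corollary}\label{cor:general}
Consider a procedure that receives the exact $c_1,\dots,c_{2L}$ and approximations to all Hankel determinants of orders $L/4<m\le3L/4$. Suppose that, on both sequences of Theorem~\ref{th:general}, it returns $e_L^{(0)}$ with relative error at most $1/4$ whenever these approximations have relative errors at most $\eps$. Then $\eps<3M|\nu|^{L^2/32}$. In particular:
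\begin{itemize}
\item[(i)] for $\nu=1/2$ the data are positive, all determinants have $\kappa\le L^{\mathcal O(1)}$, and $\Lambda_H\le2^{\mathcal O(L)}$, but $\log_2(1/\eps)\ge L^2/32-4$;
\item[(ii)] for $\nu=\exp(-1/L+2\pi\mathrm i\sqrt2)$ the data are complex, and these condition numbers and $\Lambda_H$ are at most $\exp(\mathcal O(\log^2L))$, but $\log(1/\eps)\ge L/32-\mathcal O(\log^2L)$.
\end{itemize}
\end{corollary}

\begin{proof}
Otherwise, by (b), the determinants of $c'$ are admissible approximations for both sequences. By (c), the common answer has relative error at least $0.9/2.9>1/4$ for one of them.

In case (i), $M<4$. In case (ii), let $\|\cdot\|$ denote the distance to the nearest integer. Expanding the logarithms and using $|1-\nu^r|\ge2\|r\sqrt2\|$ gives
\[
\big|\log|(\nu)_j|\big|\le\sum_{r\ge1}\frac{|\nu^r(1-\nu^{rj})|}{r\,|1-\nu^r|}\le\sum_{r\ge1}\frac{\exp(-r/L)}{r\,\|r\sqrt2\|}.
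\]
We have $\|r\sqrt2\|\ge1/(4r)$. So, for $2^i\le r<2^{i+1}$, the points $r\sqrt2$ modulo $1$ are at least $2^{-i-3}$ away from each other and from $0$. This block contributes $\mathcal O((i+1)\exp(-2^i/L))$. Summing over $i$ gives $\log M=\mathcal O(\log^2L)$.
\end{proof}

With a constant factor in $\eps$, the same argument applies when the stored quantities are products and quotients of boundedly many of these determinants. Examples are $q$, $e$, $w$, $1-w$, and the variables $q_m^{(n+1)}-e_m^{(n)}=q_m^{(n+1)}w_m^{(n)}$ of a differential scheme. It allows the procedure to keep half of all the columns, and so covers look-ahead steps based on them.

Corollary~\ref{cor:general} is weaker than Theorem~\ref{th:main} in two respects. It concerns worst-case perturbations of the stored numbers, not a particular rounding. Also, its conditioning and cancellation grow with $L$, and the cancellation is measured in (\ref{syl}). We have not obtained real examples with bounded $\Lambda_H$.

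\section{Conclusions}

The column-wise {\tt qd} algorithm can amplify rounding errors exponentially when the problem is well conditioned and every subtraction has bounded cancellation. In our examples the rounded table no longer determines the answer, so compensating each rhombus in a fixed number of words only delays the failure. The power of $\cond$ in the bounds of \cite{DBJC} is therefore optimal, even on this restricted class of inputs. The examples have a wide dynamic range and rely on the assumption that there is no overflow or underflow. Storing Hankel determinants solves them in working precision, but under worst-case rounding the same loss of information occurs on a second family.

\end{document}
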